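# Phase Retrieval with Nonnegative and Sparse Solutions: Convergence Rates and Application to Centrosymmetric Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast nonnegative sparse regularization recovers a nonnegative, finitely supported object on a $d$-dimensional grid from its Fourier modulus, measured with noise level $\delta$. No source condition or support constraint is imposed. If the regularization parameter lies between $\delta^2$ and $\delta$ and the modulus is sampled finely enough, the minimizers are within $O(\delta^{1/\kappa})$ of the solution set. The number $\kappa\in\{1,\frac32,2,\frac52,\dots\}$ is computed from the factorization of the $z$-transform and from sign conditions at the empty pixels. We prove that this rate is optimal for two classes of objects, one of which contains all objects with an irreducible $z$-transform. For the latter, the rate is $\delta$ without central symmetry, $\delta^{2/3}$ if the object is centrosymmetric and its centred Fourier transform changes sign, and $\delta^{1/2}$ otherwise. Every object with $k\ge2$ nonzero pixels has $\kappa\le k-\frac12$, and this bound is attained.

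**Keywords:** *Convergence rates, Hölder stability, Nonnegative sparse regularization, Phase retrieval problem, Polynomial factorization.*

## 1 Introduction

Imaging from diffraction or speckle data asks for a nonnegative and sparse solution $u$ of
$$K(u)=y, \tag{1}$$
where $K(u)$ is the modulus of the Fourier transform of $u$. Let $d\ge1$ and $N\in\mathbb N\cup\{\infty\}$. For finite $N$, let $\Lambda=(\mathbb Z/N\mathbb Z)^d$ and let $\mathbb T_N$ be the set of $N$-th roots of unity. For $N=\infty$, let $\Lambda=\mathbb Z^d$ and let $\mathbb T_N$ be the unit circle $\mathbb T$. For $u\in\ell^1(\Lambda)$ we put
$$u(z)=\sum_{x\in\Lambda}u_xz^x,\qquad K(u)(z)=|u(z)|,\qquad z\in\mathbb T_N^d .$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb T_N^d)$ with the uniform probability measure, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of coefficient arrays. Thus $\|K(u)\|=\|u\|_2$.

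Only real-valued data $y^\delta$ with
$$\|y-y^\delta\|\le\delta \tag{2}$$
are available. The *nonnegative sparse regularization* (NSR) of Muoi et al. [9] minimizes
$$\Theta(u):=\|K(u)-y^\delta\|^2+\alpha\Phi(u),\qquad \alpha>0, \tag{3}$$
where
$$\Phi(u):=\begin{cases}\sum_x u_x,&\text{if } u_x\ge0\text{ for all }x,\\+\infty,&\text{otherwise.}\end{cases} \tag{4}$$
For finite $N$ and $y^\delta\ge0$, this is problem (27) of [9], after the auxiliary variable is eliminated as in [11] and $\alpha$ is rescaled.

The authors of [9] develop algorithms for this problem and reconstruct several targets, among them the digits 4 and 0. They do not estimate the error of the minimizers. We ask how fast this error decreases with $\delta$, and which features of the object decide the rate. It turns out that simple pixel versions of these two digits have different rates.

The known rates for sparse regularization need a source condition and an injective linearization [7]. Their counterparts for phase retrieval need non-degeneracy and restricted injectivity [6]. In (1) injectivity of the linearization can fail, and $K$ is not differentiable where the Fourier transform vanishes. Moreover, $\Phi$ is constant on the nonnegative solutions, because it is the zero-frequency datum [12].

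Uniqueness in (1) is classically described by factoring the $z$-transform [3, 8]. The closest work on stability is that of Barnett, Epstein, Greengard and Magland [1, 2]. On a fixed grid with a support constraint, they prove that the local inverse is Lipschitz exactly when a transversality condition holds. They show that a centrosymmetric convolution factor destroys this condition, and they observe that the Hölder exponent is then often at most $1/2$. They also prove that nonnegativity leaves finitely many solutions if the autocorrelation has small support. Lipschitz estimates for collision-free or random sparse signals are given in [5, 13], and [13] uses nonnegativity to make them global. We are not aware of an earlier determination of the exponents for multidimensional objects at which Lipschitz stability fails.

The results of this paper are as follows.

- For every nonnegative, finitely supported object we bound the error of NSR, uniformly over all $N$ larger than four times the width of the object (Theorem 3.2). For $\delta^2\le\alpha\le\delta$ and $N\ge\delta^{-1/\kappa}$, the bound is $C\delta^{1/\kappa}$ with an explicit $\kappa$.
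- The exponent is optimal if a solution that realizes $\kappa$ is *cancellation-free* or *regular* in the sense of Definition 3.2 (Theorem 3.3). The first class contains every irreducible object and every object whose support fills the lattice points of its convex hull.
- An object with $k\ge2$ nonzero pixels has $\kappa\le k-\frac12$, whatever the dimension and the positions of the pixels. This bound is sharp (Theorem 4.1).
- For irreducible objects the three possible rates are $\delta$, $\delta^{2/3}$ and $\delta^{1/2}$ (Theorem 4.2).

Section 2 shows that the minimizers concentrate on a fixed finite window. Section 3 defines $\kappa$ and proves the upper and lower bounds. Section 4 applies them to sparse and to centrosymmetric objects.

## 2 Concentration of minimizers

The following assumption is in force throughout.

**Assumption 1** *The object $u^\dagger\neq0$ is nonnegative and supported in $\{0,\dots,L\}^d$, where $L\ge1$ and $4L<N\le\infty$. The exact data are $y=K(u^\dagger)$, and $y^\delta$ satisfies (2).*

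We write $D=\{-L,\dots,L\}^d$. The positive constants $c,C,\eta_0,\delta_0$ may depend on $u^\dagger$, $L$ and $d$, but never on $N$, $\delta$ or $\alpha$.

We identify finitely supported arrays on $\mathbb Z^d$ with elements of $R=\mathbb R[z_1^{\pm1},\dots,z_d^{\pm1}]$. This ring has unique factorization, and its units are the nonzero monomials. Put $p^*(z)=p(z_1^{-1},\dots,z_d^{-1})$, so that $p^*=\bar p$ on $\mathbb T^d$. The autocorrelation $(u\star u)_x=\sum_{x'}u_{x'+x}u_{x'}$ has Fourier transform $K(u)^2$. For $u\ge0$,
$$u_xu_{x'}\le(u\star u)_{x-x'},\qquad \sum_x(u\star u)_x=\Phi(u)^2. \tag{5}$$
Let
$$\mathcal S=\{p\in R:\ p_x\ge0\text{ for all }x,\ \ pp^*=u^\dagger u^{\dagger*}\}.$$
We write $\operatorname{dist}_1$ and $\operatorname{dist}_2$ for the $\ell^1$ and $\ell^2$ distances on $\Lambda$. For finite $N$, the elements of $\mathcal S$ are reduced modulo $N$.

**Lemma 2.1** *The set $\mathcal S$ has the following properties.*

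1) *Each $p\in\mathcal S$ is supported in a translate of $\{0,\dots,L\}^d$, and $\mathcal S$ is finite up to translations.*
2) *Distinct elements of $\mathcal S$, regarded as arrays on $\Lambda$, are at $\ell^2$ distance at least $c$.*
3) *The nonnegative solutions of (1) are exactly the elements of $\mathcal S$.*

**Proof.** 1) The support statement follows from (5). Each $p\in\mathcal S$ divides $u^\dagger u^{\dagger*}$, which has finitely many divisors up to units. The scalar factor is fixed by $\Phi(p)=\Phi(u^\dagger)$.

2) By 1), all entries of these arrays belong to one finite set.

3) Elements of $\mathcal S$ solve (1). Conversely, a nonnegative solution $u$ has the autocorrelation of $u^\dagger$. By (5), a translate of $u$ is supported in $D$. Since $N>4L$, the autocorrelations also agree on $\mathbb Z^d$. ∎

We estimate every $u$ that satisfies
$$\Theta(u)\le\Theta(u^\dagger). \tag{6}$$
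This includes all global minimizers. These exist for finite $N$, and for $N=\infty$ we do not need their existence.

**Theorem 2.1** *Let $\delta^2\le\alpha$ and $\eta:=\delta+\alpha\le\eta_0$, and let $u$ satisfy (6). After a translation of $u$, its restriction $q$ to $D$ satisfies*
$$\|u-q\|_2\le C\eta,\qquad \|u-q\|_1\le C\Big(\eta+\frac{\delta^2}{\alpha}\Big),\qquad \|K(q)-y\|\le C\eta .$$

**Proof.** Put $r=\|K(u)-y^\delta\|$. By (6), $u$ is nonnegative and
$$r^2+\alpha\Phi(u)\le\delta^2+\alpha\Phi(u^\dagger). \tag{7}$$
Hence $K(u)\le\Phi(u)\le\Phi(u^\dagger)+1$ pointwise. Parseval's identity gives
$$\|u\star u-u^\dagger\star u^\dagger\|_2=\|K(u)^2-y^2\|\le C(r+\delta). \tag{8}$$
Since $u^\dagger\star u^\dagger$ is supported in $D$, it follows that
$$\Phi(u)^2\ge\sum_{x\in D}(u\star u)_x\ge\Phi(u^\dagger)^2-C(r+\delta). \tag{9}$$
Thus $\Phi(u^\dagger)-\Phi(u)\le C(r+\delta)$. Now (7) yields $r^2\le\delta^2+C\alpha(r+\delta)$, so $r\le C\eta$.

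By (8), the $\ell^2$ norm of $u\star u$ outside $D$ is at most $C\eta$. By (5), (7) and (9), its $\ell^1$ norm there is at most
$$\Phi(u)^2-\Phi(u^\dagger)^2+C\eta\le C(\eta+\delta^2/\alpha).$$
For small $\eta_0$ we have $\|u\|_2\ge\frac12\|u^\dagger\|_2$, so $\max_xu_x\ge\|u\|_2^2/\Phi(u)\ge c$. Translate $u$ so that this maximum is attained at $0$. Then (5) gives $u_x\le C(u\star u)_x$, which proves the first two estimates. The third follows from $\|K(u)-K(q)\|\le\|u-q\|_2$. ∎

Inequality (9) takes the place of a source condition, and it holds for every nonnegative, finitely supported object.

## 3 Convergence rates

### 3.1 The exponent

A nonzero $s\in R$ is *centrosymmetric* if $s_x=s_{a-x}$ for some $a\in\mathbb Z^d$ and all $x$. Its *centred Fourier transform*
$$\rho_s(\xi)=\sum_xs_xe^{i(x-a/2)\cdot\xi}$$
is then real on $\mathbb R^d$. An irreducible centrosymmetric $s$ is *nodal* if $\rho_s$ takes both signs on $\mathbb R^d$.

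Factors are always taken up to units of $R$. A factor $s$ of $p\in\mathcal S$ does not vanish at $(1,\dots,1)$. Therefore $s^*$ is a unit multiple of $s$ exactly when $s$ is centrosymmetric.

**Definition 3.1** Let $p\in\mathcal S$. For an irreducible factor $s$ of $p$, let $m(s)$ and $m^*(s)$ be its multiplicities in $p$ and in $p^*$. Its *weight* is
$$\nu(s)=\begin{cases}1,&\text{if }m^*(s)=0,\\ m(s)+\frac12,&\text{if }s\text{ is nodal},\\ m(s)+m^*(s),&\text{otherwise.}\end{cases}$$
Let $\nu(p)$ be the largest weight, or $1$ if $p$ is a monomial. For $\gamma\ge1$, let $\mathcal C_\gamma(p)$ be the cone of all $h\in R$ such that

- $hp^*+ph^*=0$,
- $h_x\ge0$ whenever $p_x=0$,
- $s^{m(s)}$ divides $h$ whenever $\nu(s)\le\gamma$.

We set
$$\kappa(p)=\min\{\gamma\ge1:\mathcal C_\gamma(p)=\{0\}\},\qquad \kappa=\max_{p\in\mathcal S}\kappa(p).$$

For factors of weight $1$, the third condition follows from the first. So $\mathcal C_1(p)=\{0\}$ is a transversality condition of the kind used in [1]. The other cones determine the rate when it fails. We write $\operatorname{Newt}(p)$ for the convex hull of the support of $p$.

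**Lemma 3.1** *Every $h\in\mathcal C_1(p)$ is supported in $\operatorname{Newt}(p)$, and $\mathcal C_{\nu(p)}(p)=\{0\}$.*

**Proof.** Suppose that the support of $h$ leaves $\operatorname{Newt}(p)$. Choose a linear functional $\ell$, injective on $\mathbb Z^d$, with a larger maximum on $\operatorname{supp}h$ than on $\operatorname{supp}p$. Let $x_\pm$ and $a_\pm$ be its maximum and minimum points on these two sets, respectively.

The $\ell$-leading terms of $hp^*$ and $ph^*$ are $h_{x_+}p_{a_-}z^{x_+-a_-}$ and $p_{a_+}h_{x_-}z^{a_+-x_-}$. They must cancel, so
$$\ell(a_-)-\ell(x_-)=\ell(x_+)-\ell(a_+)>0.$$
Both points $x_\pm$ therefore lie outside $\operatorname{supp}p$. Hence $h_{x_\pm}>0$, and the two terms cannot cancel.

If $h\in\mathcal C_{\nu(p)}(p)$, then $h=pg$ with $g\in R$. Newton polytopes add under multiplication, so $g$ is constant. The equation $2gpp^*=0$ gives $g=0$. ∎

The cones decrease with $\gamma$ and change only at the weights. Hence $2\kappa(p)$ is an integer and $\kappa(p)\le\nu(p)$. Once $p$ is factored, $\kappa(p)$ is found by finitely many linear programs.

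We shall restrict polynomials to one variable. Write $z=(w,z')$ with $z'\in\mathbb T^{d-1}$, and regard $\mathbb T^0$ as a single point.

**Lemma 3.2** *Let $s$ be an irreducible factor of some $p\in\mathcal S$, and let $g\in R$ not be divisible by $s$. After a permutation of the coordinates, there is a closed ball $B\subset\mathbb T^{d-1}$ with nonempty interior such that, for $z'\in B$:*

(a) *$s(\cdot,z')$ has zeros in $\mathbb C\setminus\{0\}$, all of them are simple, and $g(\cdot,z')$ vanishes at none of them;*

(b) *one of these zeros lies on $\mathbb T$ if $s$ is nodal, and none does otherwise.*

**Proof.** If $s$ is not nodal, choose the coordinate $w$ so that $s$ contains at least two different powers of $w$, and put $U=\mathbb T^{d-1}$.

If $s$ is nodal, join a point where $\rho_s>0$ to a point where $\rho_s<0$ by changing one coordinate at a time. After a small perturbation, no corner of this path is a zero of $\rho_s$. The sign changes along some segment, and we let $w$ be the corresponding coordinate. Then $s$ contains at least two powers of $w$, and $s(\cdot,z')$ has a zero on $\mathbb T$ for all $z'$ in a nonempty open set $U$.

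Let $j$ be the lowest power of $w$ in $s$. The polynomial $w\partial_ws-js$ is nonzero and has smaller width in $w$ than $s$. So $s$ does not divide $\partial_ws$. Put $\tilde g=g\,\partial_ws$, and multiply it by $s^*$ if $s$ is not centrosymmetric. Then $s$ does not divide $\tilde g$.

By Gauss's lemma and Bézout's identity over the field of rational functions in $z'$, there are $A_1,A_2\in R$ such that $E=A_1s+A_2\tilde g$ is nonzero and independent of $w$. Choose $B\subset U$ on which $E$ and the two extreme coefficients of $s$ in $w$ do not vanish. This gives (a) and the nodal part of (b).

If $s$ is not centrosymmetric, a zero on $\mathbb T$ would also be a zero of $s^*$. If $s$ is centrosymmetric but not nodal, it would be an extremum of $\rho_s$, hence a zero of $\partial_ws$. Both are excluded on $B$. ∎

### 3.2 Upper bound

The nodal factors and their multiplicities are the same for all $p\in\mathcal S$, because they are determined by $pp^*$. Let $\mu$ be the largest multiplicity of a nodal factor of weight at most $\kappa$, and let $\mu=0$ if there is none. Define
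$$\psi_N(\eta)=\eta^{1/\kappa}+\big(\eta N^{1/2-\mu}\big)^{1/(2\mu)}, \tag{10}$$
where the second term is omitted if $\mu=0$ or $N=\infty$. When it is present, $\mu+\frac12\le\kappa$. Consequently
$$\psi_N(\eta)\le2\eta^{1/\gamma}\qquad\text{if }\gamma\ge\kappa,\quad 0<\eta\le1,\quad N\ge\eta^{-1/\gamma}. \tag{11}$$

**Theorem 3.1 (Stability)** *If $q\ge0$ is supported in $D$ and $\|K(q)-y\|\le\eta$ with $0<\eta\le\eta_0$, then $\operatorname{dist}_1(q,\mathcal S)\le C\psi_N(\eta)$.*

**Proof.** Otherwise there are $q_n$, $N_n$ and $\eta_n\to0$ that satisfy the hypotheses and for which $\operatorname{dist}_1(q_n,\mathcal S)\ge n\psi_{N_n}(\eta_n)$. We pass to subsequences without changing the notation. We may assume that $N_n$ is a finite constant or that $N_n\to\infty$, where the value $\infty$ is allowed. Constants in this proof may depend on the sequence, but not on $n$.

*Step 1: a limiting direction.* The arrays $q_n$ are bounded. The polynomial $G_n=q_nq_n^*-u^\dagger u^{\dagger*}$ is supported in $\{-2L,\dots,2L\}^d$. Since $N_n>4L$, Parseval's identity gives
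$$\|G_n\|_2\le C\eta_n. \tag{12}$$
So we may assume that $q_n\to p\in\mathcal S$. Write $q_n=p+\varepsilon_nh_n$ with $\|h_n\|_1=1$ and $h_n\to h\ne0$. Then
$$\eta_n\le\psi_{N_n}(\eta_n)=o(\varepsilon_n). \tag{13}$$
Dividing $G_n$ by $\varepsilon_n$ and passing to the limit gives $hp^*+ph^*=0$. Also $h_x\ge0$ whenever $p_x=0$. Thus $h\in\mathcal C_1(p)$. We shall prove that $h\in\mathcal C_\kappa(p)$, which contradicts $\mathcal C_\kappa(p)=\{0\}$.

*Step 2: restriction to one variable.* Fix a factor $s$ of $p$ with $1<\nu(s)\le\kappa$. Put $m=m(s)$ and $M=m(s)+m^*(s)$. Write $pp^*=s^Mg_1$ and $h=s^jg_2$, where $s$ does not divide $g_1g_2$. We must show that $j\ge m$. Let $B$ be the ball of Lemma 3.2 for $g=g_1g_2$. There are two cases.

(A) If $s$ is not nodal or $N_n$ is a finite constant, fix $z_n'=z'\in B$ and a zero $\zeta_n=\zeta\neq0$ of $s(\cdot,z')$.

(B) If $s$ is nodal and $N_n\to\infty$, the measure of $B$ in $\mathbb T_{N_n}^{d-1}$ is bounded below for large $n$. So we can choose $z_n'\in B\cap\mathbb T_{N_n}^{d-1}$ with
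$$\big\||q_n(\cdot,z'_n)|-|p(\cdot,z'_n)|\big\|_{L^2(\mathbb T_{N_n})}\le C\eta_n. \tag{14}$$
Choose a zero $\zeta_n\in\mathbb T$ of $s(\cdot,z_n')$. We may assume that $(\zeta_n,z_n')\to(\zeta,z')$.

Let $P_n$, $Q_n$ and $I_n$ be the restrictions of $p$, $q_n$ and $pp^*$ to $z_n'$. By Lemma 3.2, $P_n$ and $I_n$ vanish at $\zeta_n$ to orders exactly $m$ and $M$. Their limits do the same at $\zeta$. By Hurwitz's theorem, on a fixed small disc about $\zeta$ and for large $n$,
$$|P_n(w)|\le C|w-\zeta_n|^m,\qquad |I_n(w)|\ge c|w-\zeta_n|^M,\qquad Q_n(w)=A_n(w)\prod_{l=1}^m(w-\zeta_{n,l}).$$
Here $\zeta_{n,l}\to\zeta$, and the functions $A_n$ are holomorphic and uniformly bounded.

Let $r_n=\max_l|\zeta_{n,l}-\zeta_n|$, and let $w_n$ be a zero at which this maximum is attained. Since $G_n(w_n,z_n')=-I_n(w_n)$,
$$r_n^M\le C|G_n(w_n,z_n')|. \tag{15}$$

*Step 3: displacement of the zeros.* We claim that
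$$r_n\le C\psi_{N_n}(\eta_n). \tag{16}$$
In case (A), (12) and (15) give $r_n\le C\eta_n^{1/M}$. If $s$ is not nodal, then $M\le\kappa$. If it is nodal, then $M=2m\le2\mu$ and $N_n$ is constant. Either way (16) follows.

In case (B) we have $M=2m$, and we may assume that $r_n>0$. Put $\sigma=r_n+1/N_n$, which tends to zero. Consider the $4L+1$ arcs
$$\{\zeta_ne^{2\pi it}:2l\sigma\le t<(2l+1)\sigma\},\qquad l=0,\dots,4L .$$
Each has measure at least $\sigma/2$ in $\mathbb T_{N_n}$. By (14), each contains a point at which $\big||Q_n|-|P_n|\big|\le C\eta_n\sigma^{-1/2}$. At these points $|Q_n|+|P_n|\le C\sigma^m$, so
$$|G_n(\cdot,z_n')|=\big||Q_n|^2-|P_n|^2\big|\le C\eta_n\sigma^{m-1/2}.$$
The points are at least $c\sigma$ apart and lie within $C\sigma$ of $w_n$. Since $w^{2L}G_n(w,z_n')$ is a polynomial of degree at most $4L$, Lagrange interpolation gives the same bound at $w_n$. With (15) we obtain
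$$r_n^{2m}\le C\eta_n(r_n+1/N_n)^{m-1/2}.$$
If $r_n\ge1/N_n$, this gives $r_n^{m+1/2}\le C\eta_n$, where $m+\frac12\le\kappa$. If $r_n<1/N_n$, then $r_n^2N_n\le1$, and so
$$r_n^{2\mu}N_n^{\mu-1/2}\le r_n^{2m}N_n^{m-1/2}\le C\eta_n .$$
This proves (16).

*Step 4: divisibility.* For $0\le l<m$ we have $P_n^{(l)}(\zeta_n)=0$. The factorization of $Q_n$ and Cauchy's estimates give $Q_n^{(l)}(\zeta_n)=O(r_n)$. By (13) and (16),
$$\partial_w^lh_n(\zeta_n,z_n')=O(r_n/\varepsilon_n)\to0 .$$
Hence $h(\cdot,z')$ vanishes at $\zeta$ to order at least $m$. By the choice of $B$, this order is exactly $j$. So $j\ge m$. ∎

**Theorem 3.2 (Convergence rate)** *Let $\delta^2\le\alpha$ and $\delta+\alpha\le\eta_0$. Every $u$ satisfying (6) obeys*
$$\operatorname{dist}_2(u,\mathcal S)\le C\psi_N(\delta+\alpha),\qquad \operatorname{dist}_1(u,\mathcal S)\le C\Big(\psi_N(\delta+\alpha)+\frac{\delta^2}{\alpha}\Big).$$
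*In particular, $\operatorname{dist}_2(u,\mathcal S)\le C\delta^{1/\kappa}$ if also $\alpha\le\delta$ and $N\ge\delta^{-1/\kappa}$. The last condition on $N$ is unnecessary if $\mu=0$.*

**Proof.** Apply Theorem 3.1 to the array $q$ of Theorem 2.1, and use (11). ∎

### 3.3 Lower bound

**Definition 3.2** Let $p\in\mathcal S$.

1) Write $p=bz^as_1\cdots s_n$ with $b\in\mathbb R$ and irreducible $s_i$. We call $p$ *cancellation-free* if
$$\operatorname{supp}p=a+\operatorname{supp}s_1+\dots+\operatorname{supp}s_n.$$

2) Let $g_0=\gcd(p,p^*)$. We call $p$ *regular* if $\nu(p)\le2$ and the gradient of $\xi\mapsto g_0(e^{i\xi})$ is nonzero at every real zero of this function.

A solution is cancellation-free if it is irreducible, if all its irreducible factors have nonnegative coefficients, or if its support contains all lattice points of $\operatorname{Newt}(p)$. Regularity allows cancellation.

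A *flat family of order $\gamma\ge1$* at $p$ consists of nonnegative $q_\varepsilon\in R$, defined for small $\varepsilon>0$ and supported in $\operatorname{Newt}(p)$, such that
$$q_\varepsilon=p+\varepsilon h+O(\varepsilon^2),\quad h\ne0,\qquad \|K(q_\varepsilon)-K(p)\|\le C\varepsilon^{\gamma-1/2}(\varepsilon+1/N)^{1/2}. \tag{17}$$
The last inequality is required for all $N$.

We build such families from exponential weights. For nonzero $g\in R$, let $b(g)$ be the midpoint of the range of $x_1$ on $\operatorname{supp}g$. Put
$$T_\tau g=\sum_xg_xe^{\tau(x_1-b(g))}z^x\quad(\tau\in\mathbb C),\qquad \dot g=z_1\partial_{z_1}g-b(g)g .$$
Then $T_\tau g=g+\tau\dot g+O(\tau^2)$ has the same support as $g$. On $\mathbb T^d$ we have $|T_\tau(g^*)|=|T_{-\bar\tau}g|$.

For integers $1\le m<M$ let
$$\omega_j=e^{i\pi(m+1-2j)/M},\qquad j=1,\dots,M .$$
These points form a regular $M$-gon. The first $m$ of them are closed under conjugation, and so are the others. Moreover,
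$$\Omega:=\sum_{j\le m}\omega_j=-\sum_{j>m}\omega_j=\frac{\sin(m\pi/M)}{\sin(\pi/M)}>0 .$$
For $M=2m$ this is the configuration behind Butterworth's maximally flat filters [4].

We also need an elementary estimate. Suppose that $F\ge0$ on $\mathbb T_N$ or $\mathbb T_N^d$, and that $\{F<\lambda\}$ has measure at most $C(\lambda+1/N)$ for every $\lambda>0$. Splitting at the levels $2^j\varepsilon$ shows that, for $m\ge1$,
$$\text{the mean of }(F+\varepsilon)^{-2m}\text{ is at most }C\varepsilon^{-2m}(\varepsilon+1/N). \tag{18}$$

**Lemma 3.3** *Let $s\in R$ be centrosymmetric, not necessarily irreducible. Let $M=2m$ and $S_\varepsilon=\prod_{j\le m}T_{\varepsilon\omega_j}s$, where $0<\varepsilon\le\frac12$. Then, with $C$ depending on $s$ and $m$,*
$$\big\||S_\varepsilon|-|s|^m\big\|\le C\varepsilon^m(\varepsilon+1/N)^{1/2}.$$
*If $\rho_s$ does not change sign, then $\big||S_\varepsilon|-|s|^m\big|\le C\varepsilon^{2m}$ on $\mathbb T^d$.*

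**Proof.** Fix $\xi'\in\mathbb R^{d-1}$ and consider the entire function $f(\theta)=\rho_s(\theta,\xi')$. We may assume that $f\not\equiv0$. All constants below are independent of $\xi'$.

At the point $z=(e^{i\theta},e^{i\xi'})$ with $\theta$ real, we have $|T_\tau s|=|f(\theta-i\tau)|$. Since $f$ is real on $\mathbb R$ and $\omega_{j+m}=-\omega_j$,
$$|S_\varepsilon|^2=|\Pi(\varepsilon)|,\qquad \Pi(\tau):=\prod_{j=1}^{2m}f(\theta-i\tau\omega_j).$$
The function $\Pi$ is invariant under $\tau\mapsto e^{2\pi i/M}\tau$. So $\Pi(\tau)-f(\theta)^{2m}$ vanishes to order at least $2m$ at $\tau=0$.

Write $f(\theta)=Ae^{it\theta}\prod_l(e^{i\theta}-\zeta_l)$ with $\zeta_l\ne0$. The real number $t$ and the number of factors are bounded in terms of $s$. Put
$$\Delta=\Delta(\theta)=\min\big(1,\min_l|e^{i\theta}-\zeta_l|\big).$$
Let $\chi=2$ if $\rho_s$ does not change sign, and $\chi=1$ otherwise. We claim that
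$$|f(\theta)|\le C\Delta^\chi,\qquad |f'(\theta)|\le C\Delta^{\chi-1}. \tag{19}$$
This is clear for $\Delta>\frac12$. Otherwise $f$ has a complex zero within $2\Delta$ of $\theta$. Taylor's formula gives $|f(\theta)|\le2\Delta|f'(\theta)|+C\Delta^2$, which proves the case $\chi=1$. If $\chi=2$, we combine this with the inequality $f'(\theta)^2\le2|f(\theta)|\sup_{\mathbb R}|f''|$, valid for functions of one sign. This gives (19).

Suppose that $\varepsilon\le\Delta$. For $|\tau|\le\Delta$, each factor $|e^{i\theta}-\zeta_l|$ grows by at most a factor $3$ when $\theta$ is replaced by $\theta+\tau$. Thus $|\Pi(\tau)|\le C|f(\theta)|^{2m}$ on this disc. The Schwarz lemma gives
$$|\Pi(\varepsilon)-f(\theta)^{2m}|\le C|f(\theta)|^{2m}(\varepsilon/\Delta)^{2m}.$$
Hence $\big||S_\varepsilon|-|s|^m\big|\le C|f(\theta)|^m(\varepsilon/\Delta)^{2m}$.

If instead $\Delta<\varepsilon$, then (19) and Taylor's formula give $|f(\theta+\tau)|\le C\varepsilon^\chi$ for $|\tau|\le\varepsilon$. In both cases,
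$$\big||S_\varepsilon|-|s|^m\big|\le C\varepsilon^{2m}(\Delta+\varepsilon)^{(\chi-2)m}. \tag{20}$$
For $\chi=2$ this is the second assertion, which implies the first. For $\chi=1$ and $\lambda\le1$, the set $\{\Delta<\lambda\}$ is a union of boundedly many arcs of length $O(\lambda)$. Apply (18) in the variable $\theta$, and then average over $\xi'$. ∎

**Lemma 3.4** *Let $p\in\mathcal S$.*

(a) *If $p$ is cancellation-free, then $\kappa(p)=\nu(p)$, and there is a flat family of order $\kappa(p)$ at $p$.*

(b) *If $p$ is regular, there is a flat family of order $\kappa(p)$ at $p$.*

(c) *If $p$ is centrosymmetric and not a monomial, there is a flat family of order $\frac32$ at $p$.*

**Proof.** The family $(1+\varepsilon)p$ has order $1$. So we may assume that $\nu(p)>1$ in (a) and that $\kappa(p)>1$ in (b).

(a) Let $s$ be a factor of weight $\nu(p)$, with $m=m(s)$ and $M=m(s)+m^*(s)$. Number the coordinates so that $s$ contains at least two powers of $z_1$.

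If $s$ is centrosymmetric, write $p=s^mv$ and put $q_\varepsilon=S_\varepsilon v$. Then $h=\Omega p\dot s/s\ne0$, and Lemma 3.3 gives the estimate in (17) with $\gamma=\nu(s)$.

If $s$ is not centrosymmetric, write $p=s^m(s^*)^{M-m}v$ and put
$$q_\varepsilon=v\prod_{j\le m}T_{\varepsilon\omega_j}s\ \prod_{j>m}T_{-\varepsilon\omega_j}(s^*).$$
On $\mathbb T^d$ we have $|q_\varepsilon|=\big|v\prod_{j\le M}T_{\varepsilon\omega_j}s\big|$. The last product is entire in $\varepsilon$ and invariant under $\varepsilon\mapsto e^{2\pi i/M}\varepsilon$. It therefore equals $s^M+O(\varepsilon^M)$, and so $|q_\varepsilon|-|p|=O(\varepsilon^M)$ uniformly. Here
$$h=\Omega\,p\,\frac{z_1\partial_{z_1}(ss^*)}{ss^*}\ne0.$$

In both cases $q_\varepsilon$ has real coefficients. Since $p$ is cancellation-free, $q_\varepsilon$ is supported in $\operatorname{supp}p$, and hence it is nonnegative for small $\varepsilon$.

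Finally, $h$ is supported in $\operatorname{supp}p$ and is divisible by $v$. It satisfies $hp^*+ph^*=0$, because $|q_\varepsilon|^2=|p|^2+O(\varepsilon^2)$ on $\mathbb T^d$. Thus $h\in\mathcal C_\gamma(p)$ for all $1\le\gamma<\nu(p)$, and $\kappa(p)=\nu(p)$.

(b) Since $\nu(p)\le2$, we have $p=g_0v$, where $g_0$ is the product of the factors of weight $\frac32$ or $2$ and $v$ contains those of weight $1$. Choose $0\ne h\in\mathcal C_{\kappa(p)-1/2}(p)$ and put $q_\varepsilon=p+\varepsilon h$. For small $\varepsilon$ this array is nonnegative, and by Lemma 3.1 it is supported in $\operatorname{Newt}(p)$. On $\mathbb T^d$,
$$|q_\varepsilon|^2=|p|^2+\varepsilon^2|h|^2.$$

Let $\kappa(p)=\frac32$. Since $v$ divides $h$, we get $0\le|q_\varepsilon|-|p|\le C\varepsilon^2/(|g_0|+\varepsilon)$. By regularity and compactness, $\{|g_0|<\lambda\}$ has Lebesgue measure $O(\lambda)$. The cell of any grid point in this set lies in $\{|g_0|<\lambda+C/N\}$. So (18) applies to $F=|g_0|$ and gives (17).

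Let $\kappa(p)=2$. A factor $s$ of weight $2$ has no zero on $\mathbb T^d$. Indeed, such a zero would be an extremum of $\rho_s$ or a common zero of the distinct factors $s$ and $s^*$, and in either case a critical zero of $g_0$. The product of all the other factors of $p$, with multiplicities, divides $h$. Hence $|h|\le C|p|$ on $\mathbb T^d$, and $0\le|q_\varepsilon|-|p|\le C\varepsilon^2$.

(c) Number the coordinates so that $\dot p\ne0$. Take $q_\varepsilon=T_\varepsilon p$ and apply Lemma 3.3 with $s=p$ and $m=1$. ∎

**Theorem 3.3 (Optimality)** *Suppose that there is a flat family of order $\gamma$ at some $p\in\mathcal S$. Let $0<\delta\le\delta_0$, $0<\alpha\le\delta/|D|$ and $N\ge\delta^{-1/\gamma}$. Then there are data $y^\delta\ge0$ satisfying (2) and a global minimizer $q$ of $\Theta$ such that*
$$\operatorname{dist}_2(q,\mathcal S)\ge c\,\delta^{1/\gamma}.$$
*In particular, suppose that $\kappa=\kappa(p)$ for some cancellation-free or regular $p\in\mathcal S$. For small $\delta$, $\delta^2\le\alpha\le\delta/|D|$ and $N\ge\delta^{-1/\kappa}$, the worst-case $\ell^2$ distance from the minimizers to $\mathcal S$ lies between $c\delta^{1/\kappa}$ and $C\delta^{1/\kappa}$.*

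**Proof.** Take $q=q_\varepsilon$ with $\varepsilon=c_1\delta^{1/\gamma}$. For small $c_1$, (17) gives $\|K(q)-y\|\le\delta/2$. By Lemma 2.1, $\operatorname{dist}_2(q,\mathcal S)\ge c\varepsilon$ for small $\delta$. It remains to find data for which $q$ is a minimizer.

The function $W(z)=\sum_{x\in D}z^x$ is real on $\mathbb T^d$, and $|W|\le|D|$. For nonnegative $u\in\ell^1(\Lambda)$ define $\Psi(u)\ge0$ by
$$\Psi(u)^2=\langle W,K(u)^2\rangle=\sum_{x\in D}(u\star u)_x.$$
Then $\|u\|_2\le\Psi(u)\le\Phi(u)$. Also $\Psi(q)=\Phi(q)$, because $q$ is supported in $\operatorname{Newt}(p)$. Put
$$\beta=\frac{\alpha}{2\Phi(q)},\qquad y^\delta=(1+\beta W)K(q).$$
We have $\|y^\delta-K(q)\|\le\alpha|D|/2\le\delta/2$, so (2) holds. For small $\delta_0$ we also have $2\beta|D|^2\le1$, and in particular $y^\delta\ge0$.

Let $u\ge0$ and $e=K(u)-K(q)$. Using $2K(q)e=K(u)^2-K(q)^2-e^2$ and $\Phi(u)\ge\Psi(u)$, we find
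$$\begin{aligned}\Theta(u)-\Theta(q)&=\|e\|^2-2\beta\langle WK(q),e\rangle+\alpha\big(\Phi(u)-\Phi(q)\big)\\&\ge(1-\beta|D|)\|e\|^2-\beta\big(\Psi(u)-\Psi(q)\big)^2 .\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$|\Psi(u)^2-\Psi(q)^2|\le|D|\,\|e\|\,(\|u\|_2+\|q\|_2)\le|D|\,\|e\|\,\big(\Psi(u)+\Psi(q)\big).$$
Therefore $\Theta(u)-\Theta(q)\ge(1-\beta|D|-\beta|D|^2)\|e\|^2\ge0$. The last assertion follows from Lemma 3.4 and Theorem 3.2. ∎

**Remark 3.1** The obstruction is not special to NSR. In the proof, $y$ is an admissible datum for both $p$ and $q$. These objects differ by at least $c\delta^{1/\gamma}$ even after translations and reflection, so no method can recover both with less than half this error.

**Remark 3.2** The second term in (10) cannot be improved in general. Let $u^\dagger=(1+z_1)^\mu$ with $\mu\ge1$, and let $N$ be odd. The $j$-th nearest samples to $z_1=-1$ are at distance at least $cj/N$. So (20) gives $\|K(q_\varepsilon)-y\|\le C\varepsilon^{2\mu}N^{\mu-1/2}$. The proof of Theorem 3.3 then applies with $\varepsilon=c_1(\delta N^{1/2-\mu})^{1/(2\mu)}$.

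## 4 Sparse and centrosymmetric objects

We first show that sparsity alone limits the exponent.

**Theorem 4.1** *If $u^\dagger$ has $k\ge2$ nonzero entries, then $\kappa\le k-\frac12$. Hence, for small $\delta$, $\delta^2\le\alpha\le\delta$ and $N\ge\delta^{-2/(2k-1)}$, every $u$ satisfying (6) obeys*
$$\operatorname{dist}_2(u,\mathcal S)\le C\delta^{2/(2k-1)}.$$
*For $u^\dagger=(1+z_1)^{k-1}$ we have $\kappa=k-\frac12$, and this rate is optimal.*

**Proof.** Let $s$ be a factor of some $p\in\mathcal S$ with $\nu(s)>1$. Let $n_1$ and $n_2$ be its multiplicities in $u^\dagger$ and $u^{\dagger*}$, so that $n_1+n_2=m(s)+m^*(s)$. Apply Lemma 3.2 with $g=u^\dagger/s^{n_1}$, and fix $z'\in B$. Then $P=u^\dagger(\cdot,z')$ is not identically zero and has at most $k$ terms.

On a ray from the origin, $P$ has at most $k-1$ zeros, counted with multiplicity. Indeed, the real or the imaginary part of $\tau\mapsto P(e^{\tau+i\theta})$ is a nonzero real exponential sum with at most $k$ terms, and Rolle's theorem applies.

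If $s$ is nodal, then $n_1=m(s)$ and $P$ has a zero of this order. So $\nu(s)\le k-\frac12$.

Otherwise $s(\cdot,z')$ has a zero $\zeta\ne0$ with $|\zeta|\ne1$. Since $u^{\dagger*}(w,z')=\overline{P(1/\bar w)}$, the polynomial $P$ vanishes to order at least $n_1$ at $\zeta$ and at least $n_2$ at $1/\bar\zeta$. These are distinct points of one ray, so $\nu(s)=n_1+n_2\le k-1$.

The error bound follows from Theorem 3.2 and (11). The object $(1+z_1)^{k-1}$ is cancellation-free and $1+z_1$ is nodal, so Lemma 3.4 and Theorem 3.3 give the last assertion. ∎

**Theorem 4.2** *Let $u^\dagger$ be irreducible in $R$. Then it is the only nonnegative solution up to translations and reflection, and*
$$\kappa=\begin{cases}1,&\text{if }u^\dagger\text{ is not centrosymmetric},\\ \frac32,&\text{if it is centrosymmetric and }\rho_{u^\dagger}\text{ changes sign},\\ 2,&\text{if it is centrosymmetric and }\rho_{u^\dagger}\text{ does not change sign.}\end{cases}$$
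*In each case the rate $\delta^{1/\kappa}$ is exact in the sense of Theorem 3.3. Moreover, for every centrosymmetric object with at least two nonzero entries, irreducible or not, the lower bound of Theorem 3.3 holds with $\gamma=\frac32$.*

**Proof.** Uniqueness is the classical consequence of unique factorization [3, 8]. An irreducible object is cancellation-free, so the formula follows from Definition 3.1 and Lemma 3.4(a). The last assertion follows from Lemma 3.4(c). ∎

**Remark 4.1** The gain from $\delta^{1/2}$ to $\delta^{2/3}$ comes from frequencies close to the zero set of $\rho_{u^\dagger}$, where a small perturbation changes the modulus to first order. A related effect is known in superresolution, where zeros of the point spread function increase the Fisher information for small separations [10].

We finish with examples. To check irreducibility, we use the following fact. A quadratic in $z_1$ with coprime coefficients in $\mathbb R[z_2^{\pm1}]$ is irreducible if its discriminant is negative at some real $z_2$, since the discriminant is then not a square in $\mathbb R(z_2)$.

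**The digits 4 and 0.** Consider the arrays
$$\begin{pmatrix}1&0&1\\1&0&1\\1&1&1\\0&0&1\\0&0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1&1\\1&0&1\\1&0&1\\1&0&1\\1&1&1\end{pmatrix}.$$
With $E=1+z_2+\dots+z_2^4$, their transforms are
$$(1+z_2+z_2^2)+z_2^2z_1+Ez_1^2\qquad\text{and}\qquad E+(1+z_2^4)z_1+Ez_1^2.$$
In both cases the coefficients are coprime, and the discriminants at $z_2=1$ are $-59$ and $-96$. So both objects are irreducible.

The digit 4 is not centrosymmetric. For $\delta^2\le\alpha\le\delta$ its error is $O(\delta)$, for all $N>4L$. The digit 0 is centrosymmetric, and its centred transform equals $12$ at $(0,0)$ and $-8$ at $(\pi,0)$. Its error is
$$O\big(\delta^{2/3}+\delta^{1/2}N^{-1/4}\big),$$
and the exponent $2/3$ is optimal.

**A cross.** Let $u^\dagger$ be a translate of $a+z_1+z_1^{-1}+z_2+z_2^{-1}$ with $a>0$. The discriminant $(a+z_2+z_2^{-1})^2-4$ is negative for some $z_2<0$, so $u^\dagger$ is irreducible. The exact rate is $\delta^{2/3}$ for $a<4$ and $\delta^{1/2}$ for $a\ge4$.

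**Blurred objects.** Multiply the digit 4 by the binomial blur $(1+z_1)^m(1+z_2)^m$ with $m\ge1$. The product is cancellation-free and has $\kappa=m+\frac12$. Likewise, $(1+2z_1)^{M-1}(2+z_1)$ has $\kappa=M$ for $M\ge2$. Thus every rate $\delta^{2/n}$ with an integer $n\ge2$ occurs as an exact rate.

**Empty pixels can improve the rate.** Let $d=1$ and
$$p=u^\dagger=2+z^3+z^5=(1+z)v,\qquad v=2-2z+2z^2-z^3+z^4 .$$
By (5), a solution is supported, after translation, on $\{0,3,5\}$ or $\{0,2,5\}$. Its entries are then fixed by their pairwise products. So $p$ is unique up to translations and reflection.

We have $2p-z^5p^*=(1+z)(3-3z+2z^2)$. The quadratic is irreducible, and by Gauss's lemma it does not divide the monic integer polynomial $p$. Since $v(-1)\ne0$, we get $\gcd(p,p^*)=1+z$ and $\nu(p)=\frac32$.

By Lemma 3.1, every $h\in\mathcal C_1(p)$ is $v$ times a polynomial of degree at most one. The equation $hp^*+ph^*=0$ then makes $h$ a multiple of
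$$(1-z)v=2-4z+4z^2-3z^3+2z^4-z^5.$$
This polynomial has opposite signs at the empty pixels $1$ and $2$. Hence $\mathcal C_1(p)=\{0\}$ and $\kappa=1$. Nonnegativity restores the linear rate in spite of the nodal factor.

## 5 Conclusion

We have shown that NSR recovers every nonnegative, finitely supported object, up to the ambiguities of the exact data, at a Hölder rate that can be computed from its factorization and its empty pixels. The rate requires no source condition and comes with an explicit dependence on the number of samples. It is exact when a solution of largest exponent is cancellation-free or regular. For the remaining objects Theorem 3.2 still gives an upper bound, but we have not proved that it is optimal. The constants depend on the object, and the results do not address whether a particular algorithm reaches a point satisfying (6).
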